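\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\step}[1]{\medskip\noindent\underline{\it #1}}

\title{\textsc{\large Minimax Estimation of Common Components in Non-Stationary Dynamic Factor Models Pervasive at Lag Zero}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the common component can be estimated in a large Gaussian dynamic factor model whose $q$ factors have stationary increments, are loaded with $s\ge1$ lags, and need only be pervasive at lag zero. The idiosyncratic components are serially uncorrelated and weakly cross-correlated. With $n$ series, $T$ periods and $qs\ge2$, the minimax mean squared error for one series at date $t$ has the exact order $n^{-1/(2qs)}+1/\min(t,T+1-t)+(\log T)/T$. For $qs=1$ this holds up to the logarithm. Thus the usual rate $\sqrt n$ is replaced by $n^{1/(4qs)}$. The lower bound in $n$ holds even if all parameters are known and the factors are pervasive at every lag. The upper bound needs no condition on the zeros of the loading polynomial. We also find the rate for groups of series, up to a logarithm, and show that if a series contains a random walk multiplied by time, its loadings cannot be estimated consistently.
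\end{abstract}

\section{Introduction}

In a factor model with $n$ series and $T$ periods, the common component of each series is usually estimated at rate $\min(\sqrt n,\sqrt T)$. This is the case for principal components (PC) in stationary panels \citep{bai03} and in panels with common trends \citep{bai04}. \citet{BL}, hereafter BL, obtain the same rate for quasi maximum likelihood in a non-stationary model where $q$ cointegrated factors are loaded with $s$ lags. Their model requires the factors to be pervasive at lag zero and lets the lags be weak. Their rate result, for white noise idiosyncratic components, adds pervasiveness at every lag and an identifying assumption. Since the common component does not depend on how the factors are identified, one may hope that the rate holds throughout the model.

In this paper we show that it does not, and we find the rate that does. Take Gaussian factors with stationary increments, bounded loadings that are pervasive at lag zero, and Gaussian white noise idiosyncratic components whose covariance matrix has bounded norm. If $qs\ge2$, the minimax mean squared error (MSE) for one series at date $t$ has the exact order
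\begin{equation}\label{eq:intro}
n^{-1/(2qs)}+\frac1{\min(t,T+1-t)}+\frac{\log T}{T}.
\end{equation}
If $qs=1$, our bounds differ only by the logarithm in the last term. So consistency survives away from the ends of the sample, but the exponent of $n$ depends on the number of factors and of lags. With two factors and one lag, the best rate that can be guaranteed is $n^{1/8}$. The first two terms are unavoidable even with known parameters, for any given cointegrated VAR for the factors, and with factors that are pervasive at every lag.

The source of the difficulty is visible in a simple case. Let $f_t$ be a random walk, let one series load on $f_t$ and the other $n-1$ on $\Delta f_t$, and let all shocks be independent with unit variance. The classical smoothing formula gives the steady-state MSE for the first series as
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{1+n|1-e^{\mathrm i\omega}|^2}=\frac1{\sqrt{4n+1}}.
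\]
The large group says little about a narrow band of frequencies, and in that band only the first series is informative. With $q$ factors and $s$ lags, such zeros can be chained into a single zero of order $qs$. Our upper bound shows that no configuration is worse, and that ignorance of all the parameters costs only $(\log T)/T$.

Two further results complete the picture. First, we find the rate for the average MSE over any $m$ series, up to a logarithm. It passes from \eqref{eq:intro} at $m=1$ to $1/n+1/T$ at $m=n$. Second, we give lower bounds for series with their own stochastic trends. In particular, under BL's specification of a local linear trend the loadings are not consistently estimable, even from observed factors.

Likelihood and Kalman smoother (KS) methods for pervasive static factors are analysed by \citet{DGR} and \citet{BFR}, and PC on differenced data by \citet{baing} and \citet{BLL}. \citet{zhu} gives minimax rates for one entry of a static model with weak factors. In the generalized dynamic factor model, \citet{FHLR00} prove consistency when the spectral eigenvalues diverge at almost every frequency, and rates under stronger conditions are in \citet{FHLR04} and \citet{GBRD}. The closest work is \citet{gersing}. He allows weak lags and obtains the rate $\min(\sqrt n,\sqrt T)$ when the common component is a finite distributed lag of the pervasive static factors. He also discusses panels in which one series loads on a shock and all the others on a moving average of it, and notes that his method fails if that moving average has a zero inside the unit circle. Our designs elaborate on such examples. We know of no earlier rate that is uniform over all positions and multiplicities of the zeros, and of no earlier appearance of the exponent $1/(4qs)$.

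Our estimator combines several known ideas. Denoising a solution of an unknown homogeneous difference equation is studied by \citet{HJNO} and \citet{ostrovskii}, following Nemirovski. The trouble caused by unstable roots at the end of a sample, and the logarithmic price of an unknown frequency, are familiar there. Here the equation has a non-stationary input that must be extracted from the panel, and the noise in that input sets the rate. We mix affine estimators by exponential weights, as in \citet{DS}. We pass from cumulative risk to risk at one date by the averaging device of \citet{YB}, in the form for stationary data used by \citet{HJW}.

Section \ref{sec:model} sets out the model. Section \ref{sec:rates} states the minimax rates and describes the least favourable panels, and Section \ref{sec:est} constructs the estimator. Idiosyncratic trends are treated in Section \ref{sec:trends}, and open points in Section \ref{sec:end}. All proofs are in the appendices.

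\section{Model and assumptions}\label{sec:model}

We observe, for $i=1,\ldots,n$ and $t=1,\ldots,T$,
\begin{equation}\label{eq:model}
x_{it}=\chi_{it}+e_{it},\qquad \chi_{it}=\sum_{l=0}^s b_{il}'f_{t-l},
\end{equation}
where $f_t$ has dimension $q$ and all processes are defined for $t\in\mathbb Z$. In vector form, $x_t=B(L)f_t+e_t$, where $B(z)=\sum_{l=0}^sB_lz^l$ is $n\times q$. The integers $q,s\ge1$ and a constant $M\ge1$ are fixed and known. We write $k=qs$ and $r=q(s+1)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. Positive constants $c$ and $K$ may change from line to line. Unless stated otherwise, they depend only on $(q,s,M)$.

\begin{ass}\label{ass:load}
(a) $\|b_{il}\|\le M$ for all $i$ and $l$; (b) $\sigma_q(B_0)^2\ge n/M$.
\end{ass}

\begin{ass}\label{ass:shock}
(a) $\Delta f_t=\sum_{j\ge0}\Psi_ju_{t-j}$, with $\Psi_0=I_q$ and $\sum_j\|\Psi_j\|\le M$, where the $u_t$ are i.i.d.\ $\mathcal N(0,\Gamma^u)$ and the eigenvalues of $\Gamma^u$ lie in $[1/M,M]$;
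(b) the $e_t$ are i.i.d.\ $\mathcal N(0,\Gamma^e)$, with $\|\Gamma^e\|\le M$;
(c) the processes $\{e_t\}$ and $\{f_t\}$ are independent.
\end{ass}

Let $\mathcal P$ be the class of models satisfying both assumptions. They are uniform versions of Assumptions 1 and 2 of BL, for the case without intercepts or series-specific trends treated in their Proposition 1, except that we allow more general factor dynamics. The level $f_0$ is unrestricted. The leading case is the VAR
\begin{equation}\label{eq:var}
f_t=A_1f_{t-1}+\cdots+A_pf_{t-p}+u_t,\qquad \{u_t\}_{t>-s}\ \text{independent of}\ \{f_t\}_{t\le-s}.
\end{equation}
If it is stationary, or $I(1)$ with stationary increments and any cointegration rank, then Assumption \ref{ass:shock}(a) holds for some $M$ by the Granger representation \citep{johansen}.

We do not impose Assumption 4(a) of BL, which equates $\Delta f_t$ with the first $q$ normalized population PCs of $\Delta\chi_t$. For $s=0$ this is a normalization, but for $s\ge1$ it restricts the model. Indeed, it says that $\Delta f_t=RB(L)\Delta f_t$ for a constant matrix $R$ with $\|R\|=O(n^{-1/2})$. As $(\Delta f_t,\ldots,\Delta f_{t-s})$ has a non-singular covariance matrix, this forces $RB(z)=I_q$ for all $z$. In other words, one set of cross-sectional averages must cancel every lag. Our results therefore do not contradict Proposition 1 of BL. They show that this restriction cannot be dropped from it.

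\section{Minimax rates and lower bounds}\label{sec:rates}

The class $\mathcal P$ is invariant under reordering of the series, so any group of $m$ series can be taken to be the first $m$. Define
\[
\mathcal R_{mt}=\inf_{\wh\chi}\ \sup_{\mathcal P}\ \frac1m\sum_{i=1}^m\E(\wh\chi_{it}-\chi_{it})^2,
\qquad
H=\min\Big\{\Big(\frac nm\Big)^{1/(2qs)},\ t,\ T+1-t\Big\},
\]
where the infimum is over all functions of $x_1,\ldots,x_T$.

\begin{prop}\label{prop:main}
There are constants $M_0=M_0(q,s)$ and $n_0=n_0(q,s,M)$ such that the following holds for $M\ge M_0$, all $n,T\ge n_0$ and all $1\le t\le T$.
\begin{itemize}
\item[(a)] For every $1\le m\le n$,
\[
c\Big(\frac1{mH}+\frac1T\Big)\le\mathcal R_{mt}\le K\Big(\frac1{mH}+\frac{\log T}T\Big).
\]
\item[(b)] If $qs\ge2$, then also $\mathcal R_{1t}\ge c(\log T)/T$. Hence $\mathcal R_{1t}$ lies between two constant multiples of \eqref{eq:intro}.
\end{itemize}
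\end{prop}

Three comments are in order. First, no relation between $n$ and $T$ is required. A single common component can be estimated consistently, uniformly over $\mathcal P$, if and only if $n$, $t$ and $T-t$ all diverge. The rate $n^{1/(4qs)}$ needs a number of observations of order $n^{1/(2qs)}$ on each side of $t$.

Second, the slow rate is not confined to one exceptional series. Far from the ends of the sample, the first term in part (a) is $m^{-1}(m/n)^{1/(2qs)}$. This is of larger order than $1/n$ whenever $m=o(n)$.

Third, for one series the logarithm matters only when $n$ exceeds $(T/\log T)^{2qs}$. The proof of part (b) uses stationary ARMA factors. All our other lower bounds hold with VAR factors.

We now describe the least favourable panels. Let $n\ge2q$, $m\le n/2$ and $\Gamma^e=I_n$. Set $\chi_{it}=f_{1t}$ for $i\le m$, and assign the other series cyclically to $q$ groups. For a series $i$ in group $j$, the two designs are
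\begin{align}
\chi_{it}&=(1+L)^sf_{jt}-f_{j+1,t},\qquad\text{with } f_{q+1,t}\equiv0,\label{eq:D1}\\
\chi_{it}&=(1+\varrho L)^sf_{jt},\qquad\text{with } e^{-1}\le\varrho\le e.\label{eq:D2}
\end{align}
Each group has at least $n/(4q)$ members, and at each lag the $q\times q$ matrix of group loadings is invertible. So both designs satisfy Assumption \ref{ass:load} for $M\ge M_0(q,s)$. In fact, $\sigma_q(B_l)^2\ge cn$ for every $l=0,\ldots,s$.

\begin{prop}\label{prop:lower}
Let the factors satisfy Assumption \ref{ass:shock}(a) and \eqref{eq:var}. Fix $i\le m$ and $1\le t\le T$, and let $\wh\chi_{it}$ be any function of the data and of the true parameters. Then
\[
\Pr\Big((\wh\chi_{it}-\chi_{it})^2\ge\frac c{m\ell}\Big)\ge\frac12
\]
in each of the following cases, where $c$ may also depend on the VAR coefficients:
\begin{itemize}
\item[(a)] design \eqref{eq:D1}, with $\ell=(n/m)^{1/(2qs)}$;
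\item[(b)] design \eqref{eq:D2}, with $\ell=t$ and $\varrho=e^{-1/\ell}$;
\item[(c)] design \eqref{eq:D2}, with $\ell=T+1-t$ and $\varrho=e^{1/\ell}$.
\end{itemize}
\end{prop}

For $m=1$, design \eqref{eq:D1} is a single infinite panel that does not change with $n$, $T$ or $t$. In it, $B_l'B_l/n$ has a positive definite limit at every lag. So does $B(1)'B(1)/n$, which means that any common trends are pervasive too. With VAR factors it meets every hypothesis of Proposition 1 of BL other than their Assumption 4. Yet no estimator of $\chi_{1t}$ converges faster than $n^{1/(4qs)}$, however large $T$ is. Likewise, part (c) at $t=T$ gives a fixed panel in which the last value of $\chi_{1t}$ cannot be estimated consistently.

These panels are special, since most of their series share a zero of the loading polynomial. Shared zeros do arise, however, when the same transformation, such as a difference or a moving sum, is applied to most of a dataset.

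\section{Estimation}\label{sec:est}

Write $x^m_t$, $\chi^m_t$ and $e^m_t$ for the first $m$ entries of $x_t$, $\chi_t$ and $e_t$. From now on $t$ is the date of interest and $v$ is a running date. Let
\[
W=\lceil H/4\rceil .
\]
Then $W\le H$, so that $mW^{2k}\le n$, and every window of $W$ consecutive dates containing $t$ lies in the sample.

The idea is as follows. By Assumption \ref{ass:load}(b), suitable cross-sectional averages equal $C(L)f_v$, for a $q\times q$ polynomial with $C(0)=I_q$, plus noise of order $n^{-1/2}$. On a window, $C(L)f_v$ determines the path of the factors up to $k$ constants. We fit these constants to the series of interest by least squares, which costs $k/(mW)$ in MSE. Solving the difference equation amplifies the noise in the averages, but wherever the zeros of $\det C(z)$ lie, this costs at most a multiple of $W^{2k-1}/n$. The two costs balance at $W\asymp(n/m)^{1/(2k)}$.

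The polynomial $C(z)$ and the weights of the averages are unknown, so we mix over them. Let $T\ge9$, $J=\lfloor T/(4W)\rfloor$ and $N=JW$, so that $T/8\le N\le T/4$. Suppose first that $t>T/2$. For each origin $a\in\{t-N,\ldots,t-1\}$ we take three steps.

First, let $U$ contain the $r$ leading left singular vectors of $(\Delta x_{a-N+1}\cdots\Delta x_a)$, chosen by a fixed measurable rule. Put
\[
V=n^{-1/2}U,\qquad g_v=V'(x_v-x_a),\qquad y_v=x_v^m-x_a^m .
\]
Divide the dates after $a$ into windows $I_j=\{a+(j-1)W+1,\ldots,a+jW\}$, and let $Y_j$ stack the $y_v$ for $v\in I_j$.

Second, consider a candidate $\theta=(G,C_1,\ldots,C_s,D_0,\ldots,D_s,\mu,\nu)$. Here $G$ is $q\times r$, the $C_l$ are $q\times q$, the $D_l$ are $m\times q$, $\mu\in\mathbb R^m$ and $\nu\in\mathbb R^q$. Put $C(z)=I_q+\sum_{l\ge1}C_lz^l$ and $D(z)=\sum_{l\ge0}D_lz^l$. Let $\wh Y_j(\theta)$ be the orthogonal projection of $Y_j$ on the affine space
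\begin{equation}\label{eq:affine}
\big\{(\mu+D(L)h_v)_{v\in I_j}\ :\ C(L)h_v=Gg_v-\nu\ \text{ for all }v\in I_j\big\},
\end{equation}
where $h$ ranges over $q$-dimensional paths.

Third, let $\pi_0$ be the law under which all entries of $\theta$ are independent, those of $\mu$ and $\nu$ being standard normal and the others uniform on $[-2M^2,2M^2]$. With the constant $\lambda=\lambda(q,s,M)>0$ of Lemma \ref{lem:noise} below, define the probability measures
\[
\pi_j(d\theta)\propto\exp\Big(-\lambda\sum_{l=1}^j\|Y_l-\wh Y_l(\theta)\|^2\Big)\pi_0(d\theta).
\]
For $v\in I_j$, let $\wh\chi^{[a]}_v$ be $x_a^m$ plus the date-$v$ component of $\int\wh Y_j(\theta)\,\pi_j(d\theta)$.

The estimator is the average over origins,
\begin{equation}\label{eq:est}
\wh\chi^m_t=\frac1N\sum_{a=t-N}^{t-1}\wh\chi^{[a]}_t .
\end{equation}
It uses only dates from $t-2N\ge1$ to $t+W-1\le T$. If $t\le T/2$, we reverse the layout. The origins are then $a=t+1,\ldots,t+N$, the singular vectors come from $(\Delta x_{a+1}\cdots\Delta x_{a+N})$, and $I_j=\{a-jW,\ldots,a-(j-1)W-1\}$. The space \eqref{eq:affine} is unchanged.

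\begin{prop}\label{prop:upper}
Let Assumptions \ref{ass:load} and \ref{ass:shock} hold, and let $1\le m\le n$ and $1\le t\le T$.
\begin{itemize}
\item[(a)] If the loadings are known, there is a linear estimator with $m^{-1}\E\|\wh\chi_t^m-\chi_t^m\|^2\le K/(mH)$.
\item[(b)] If $n,T\ge n_0(q,s,M)$, the estimator \eqref{eq:est} satisfies
\[
\frac1m\E\|\wh\chi_t^m-\chi_t^m\|^2\le K\Big(\frac1{mH}+\frac{\log T}T\Big).
\]
\end{itemize}
\end{prop}

The conditional mean minimizes the MSE. So with Gaussian VAR factors, part (a) also bounds the error of the KS run with the true parameters and the true initial distribution. By Proposition \ref{prop:lower}, $1/(mH)$ is the exact worst-case order for that smoother. Notice that the estimator in part (b) needs neither the cointegration rank nor the number of pervasive static factors, and that it never estimates the factor dynamics.

\section{Series with their own stochastic trends}\label{sec:trends}

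BL also allow a known set of $o(n)$ series to have an $I(1)$ idiosyncratic component, a local level, or a local linear trend. Discarding these series preserves Assumption \ref{ass:load} for large $n$, with $2M$ in place of $M$. Proposition \ref{prop:upper} therefore still applies to all the other series. For the affected series, the situation is worse.

Suppose that only the first series is affected. Let $z_t$ be a Gaussian random walk with $z_0=0$ and innovation variance $\sigma_z^2>0$, independent of $\{f_t\}$ and $\{e_t\}$.

\begin{prop}\label{prop:trend}
\begin{itemize}
\item[(a)] Let $x_{1t}=\chi_{1t}+z_t$ or $x_{1t}=\chi_{1t}+z_t+e_{1t}$, with $\sigma_z=1$. Take design \eqref{eq:D1} with $m=1$ and with $1-L$ in place of $1+L$. Let the factors follow \eqref{eq:var} with $\Gamma^u=I_q$, the first being a random walk and each of the others a random walk or a white noise. Then every estimator, even with known parameters, satisfies
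\[
\E(\wh\chi_{1t}-\chi_{1t})^2\ge c\min\big(t,\ t^{2qs-1}/n\big),\qquad 1\le t\le T.
\]
\item[(b)] Let $x_{1t}=\chi_{1t}+z_t\,t+e_{1t}$. Take any model satisfying Assumption \ref{ass:shock} and $\E\|f_0\|^2\le M$, now allowing $s=0$. Take a second model that differs only by adding $\delta>0$ to the first entry of $b_{10}$. For all $n$ and $T$, and for every estimator, even one that observes the factors,
\[
\Pr\big(\|\wh b_{10}-b_{10}\|\ge\delta/2\big)\ge\tfrac14\exp(-K\delta^2/\sigma_z^2)
\]
in at least one of the two models. The same is true of the event $|\wh\chi_{1t}-\chi_{1t}|\ge\delta|f_{1t}|/2$, for each $1\le t\le T$.
\end{itemize}
\end{prop}

In part (a), if $qs\ge2$ and $t\ge n^{1/(2qs-2)}$, no estimator improves on the raw observation $x_{1t}$ by more than a constant factor.

Part (b) does not depend on lags, so it holds under BL's identifying assumption as well. In their Section 4, BL conjecture that the results on parameter estimation carry over when such states are added. Part (b) shows that this fails for series with a local linear trend. The cause is that in their specification the random walk is multiplied by $t$, so the information in observation $t$ decays like $t^{-2}$. The argument does not apply to the trend of \citet{harvey}, in which the random slope is cumulated.

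\section{Concluding remarks}\label{sec:end}

In the Gaussian model with white noise idiosyncratic components, pervasiveness at lag zero suffices to estimate each common component consistently away from the ends of the sample. The rate in $n$ that it guarantees is exactly $n^{1/(4qs)}$. Neither pervasiveness at the other lags nor knowledge of the parameters improves this guarantee.

Some questions remain open. We have not determined the exact logarithmic factor in the term of order $1/T$ when $qs=1$ or when $m$ grows. Our estimator involves an integral over $\theta$, and we make no claim about its computational cost. Finally, we do not know whether the quasi maximum likelihood estimator attains the minimax rate.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\step{A bound on the conditional variance.} Reveal $\{f_v\}_{v\le-s}$ to the statistician. Given these values and the data, the path $(f_{1-s},\ldots,f_T)$ is Gaussian. Its precision matrix has the quadratic form
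\[
\Pi(h)=\sum_{v=1-s}^T\Big\|(\Gamma^u)^{-1/2}\Big(h_v-\sum_jA_jh_{v-j}\Big)\Big\|^2+\sum_{v=1}^T\|B(L)h_v\|^2,
\]
where $h=(h_{1-s},\ldots,h_T)$ and $h_v=0$ for $v\le-s$. The first sum is at most $K\|h\|^2$. By the Cauchy--Schwarz inequality, the conditional variance $\sigma^2$ of $f_{1t}$ satisfies
\begin{equation}\label{eq:cs}
\sigma^2\ge h_{1t}^2/\Pi(h)\qquad\text{for every }h\ne0 .
\end{equation}
A normal variable with variance $\sigma^2$ falls in a given interval of length $\sigma$ with probability less than $1/2$. Since $\chi_{it}=f_{1t}$ for $i\le m$, it suffices to find $h$ with $h_{1t}=1$ and $\Pi(h)\le Km\ell$.

\step{Part (a).} Fix a smooth function $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$. For $v\in\mathbb Z$ put
\[
\psi_v=(-1)^{v-t}\varphi\big((v-t)/\ell\big),\qquad h_{jv}=(1+L)^{s(j-1)}\psi_v,\quad j=1,\ldots,q,
\]
and restrict $h$ to $1-s\le v\le T$. Then $h_{1t}=1$, and $\|h\|^2\le K\ell$ because $\ell\ge1$. For $1\le v\le T$, the entries of $B(L)h_v$ equal $\psi_v$ for $i\le m$, zero in groups $j<q$, and $(1+L)^k\psi_v$ in group $q$. Up to sign, the last quantity is a $k$-th difference of $\varphi$ with step $1/\ell$. It is therefore bounded by $K\ell^{-k}$, and it is non-zero on at most $2\ell+k+1$ dates. Since $n=m\ell^{2k}$,
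\[
\Pi(h)\le K(\ell+m\ell+n\ell^{1-2k})\le Km\ell .
\]

\step{Parts (b) and (c).} Let $h_{1v}=(-\varrho)^{v-t}$, and let the other coordinates be zero. Then $(1+\varrho L)^sh_v=0$ for $1\le v\le T$, so $\Pi(h)\le(K+m)\|h\|^2$. In both cases $\|h\|^2$ is a geometric sum whose terms decrease, from a largest term of at most $e^{2s}$, by the factor $e^{-2/\ell}$. Hence $\|h\|^2\le e^{2s}/(1-e^{-2/\ell})\le K\ell$. $\Box$

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}

Fix a window $I$ of $W$ consecutive dates. Fix polynomials $C(z)$ and $D(z)$ as in Section \ref{sec:est}, with all coefficients having entries in $[-2M^2,2M^2]$. For a path $h$ defined on $I$ and on the $s$ preceding dates, write
\[
\cC h=(C(L)h_v)_{v\in I},\qquad \cD h=(D(L)h_v)_{v\in I}.
\]

\begin{lem}\label{lem:inv}
The matrix $\cC$ has a right inverse $\cQ$ whose entries are at most $KW^{k-1}$ in absolute value. Moreover, $\dim\ker\cC=k$.
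\end{lem}

\begin{proof}
Since $C(0)=I_q$, we can write $\det C(z)=\prod_{l=1}^k(1-\rho_lz)$ with complex $\rho_l$, some of which may be zero. Consider the scalar equation $(1-\rho L)w_v=\xi_v$ for $v_0<v\le v_1$. A solution on $v_0\le v\le v_1$ is
\[
w_v=\sum_{v_0<j\le v}\rho^{v-j}\xi_j\quad\text{if }|\rho|\le1,
\qquad
w_v=-\sum_{v<j\le v_1}\rho^{v-j}\xi_j\quad\text{if }|\rho|>1 .
\]
In both cases all coefficients have modulus at most one. Compose these solutions for $\rho_1,\ldots,\rho_k$, extending the interval by one date to the left each time, and take real parts. This gives a linear map $\xi\mapsto w$, with entries at most $(W+k)^{k-1}$, such that $\det C(L)w_v=\xi_v$ on $I$. Here $w$ is defined on $I$ and on the $k$ preceding dates.

Apply this map to each coordinate of a $q$-dimensional $\xi$, and put $h_v=\operatorname{adj}C(L)w_v$. The adjugate has bounded coefficients and degree at most $k-s$. So $h$ is defined on $I$ and on the $s$ preceding dates, and $\cC h=\xi$. This defines $\cQ$. As $\cC$ is onto, its kernel has dimension $q(W+s)-qW=k$.
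\end{proof}

Let $P$ be the orthogonal projector on $\cD(\ker\cC)$, which has rank at most $k$, and let $P_\perp$ be the complementary projector. Since $\cQ\cC h-h\in\ker\cC$ for every $h$,
\begin{equation}\label{eq:ident}
P_\perp\cD\cQ\cC=P_\perp\cD .
\end{equation}
In particular, $P_\perp\cD\cQ$ does not depend on the choice of right inverse, and so it is a measurable function of the coefficients. Each row of $\cD$ has at most $r$ non-zero entries. Hence the $mW\times qW$ matrix $\cD\cQ$ has entries bounded by $KW^{k-1}$, and
\begin{equation}\label{eq:frob}
\|\cD\cQ\|_F^2\le KmW^{2k}\le Kn .
\end{equation}

\begin{lem}\label{lem:noise}
Let $R$ be a non-random $q\times n$ matrix with $\|R\|\le2M^2\sqrt{qr/n}$. Put
\[
\epsilon=(e_v^m)_{v\in I},\qquad \bar\epsilon=(Re_v)_{v\in I},\qquad Z=P\epsilon+P_\perp\cD\cQ\bar\epsilon .
\]
Then $\E\|Z\|^2\le K$ and $|\E\,\epsilon'Z|\le K$. Moreover, there is $\lambda=\lambda(q,s,M)>0$ such that, for every non-random vector $\gamma$,
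\[
\E\exp\Big(2\lambda\epsilon'(\gamma+Z)-\frac\lambda2\|\gamma+Z\|^2\Big)\le K .
\]
\end{lem}

\begin{proof}
Let $X=\cD\cQ\bar\epsilon$. The covariance matrix of $\bar\epsilon$ has norm at most $K/n$, so $\E\|X\|^2\le K$ by \eqref{eq:frob}. Also $\E\|P\epsilon\|^2\le Mk$. This gives the first claim.

By independence over time, $\E\,\epsilon'X=\sum_{v\in I}\tr\big([\cD\cQ]_{vv}\,\E[Re_v(e_v^m)']\big)$. The block $[\cD\cQ]_{vv}$ is $m\times q$, with norm at most $K\sqrt mW^{k-1}$. The expectation has norm at most $Kn^{-1/2}$, and the product has rank at most $q$. Therefore $|\E\,\epsilon'X|\le KW^k\sqrt{m/n}\le K$. The second claim follows from $\epsilon'Z=\|P\epsilon\|^2+\epsilon'X-(P\epsilon)'X$.

For the last claim, use $\|\gamma+Z\|^2\ge\frac12\|\gamma\|^2-\|Z\|^2$ and the Cauchy--Schwarz inequality. The square of the expectation is at most
\[
\E\exp\big(4\lambda\epsilon'\gamma-\tfrac\lambda2\|\gamma\|^2\big)\cdot\E\exp\big(\lambda(4\epsilon'Z+\|Z\|^2)\big).
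\]
The first factor is at most $\exp\{(8\lambda^2M-\lambda/2)\|\gamma\|^2\}$, which is at most one if $\lambda\le1/(16M)$. For the second, write $\epsilon=S_1\zeta$ and $Z=S_2\zeta$ with $\zeta$ standard normal, so that $\|S_1\|^2\le M$ and $\|S_2\|_F^2\le K$. Then $4\epsilon'Z+\|Z\|^2=\zeta'\Omega\zeta$ for a symmetric $\Omega$ with $\|\Omega\|_F\le K$. The first two claims give $|\tr\Omega|\le K$. Take $\lambda$ small enough that $\lambda\|\Omega\|\le1/4$. Since $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$,
\[
\E e^{\lambda\zeta'\Omega\zeta}\le\exp\big(\lambda\tr\Omega+2\lambda^2\|\Omega\|_F^2\big)\le K.\qedhere
\]
\end{proof}

\step{Known loadings.} Take $R=(B_0'B_0)^{-1}B_0'$ and $C(z)=RB(z)$, and let $D(z)$ be the first $m$ rows of $B(z)$. Then $C(0)=I_q$ and $\|R\|\le\sqrt{M/n}$. Since $\|B_l\|\le M\sqrt n$, also $\|C_l\|\le M^{3/2}$. Estimate $(\chi_v^m)_{v\in I}$ by
\[
P(x_v^m)_{v\in I}+P_\perp\cD\cQ(Rx_v)_{v\in I}.
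\]
By \eqref{eq:ident}, the error is exactly $Z$. Now average the estimates of $\chi_t^m$ from the $W$ windows containing $t$. The date $t$ takes each position in the window once, and the law of $Z$ does not depend on the window. By Jensen's inequality, the average has expected squared error at most $\E\|Z\|^2/W\le K/H$. This proves part (a).

\medskip
For part (b) we treat $t>T/2$. Fix an origin $a$ and consider all the windows $I_1,\ldots,I_J$, which is possible because the process is defined on $\mathbb Z$. Let $\mathcal F_0$ be generated by the whole factor process and by $\{e_v\}_{v\le a}$. Let $\mathcal F_j$ also contain the $e_v$ with $v\in I_1\cup\cdots\cup I_j$. For $t\le T/2$ the proof is identical, with $\{e_v\}_{v\ge a}$ in $\mathcal F_0$.

\step{The PC step.} Let $\mathcal E=\{\sigma_q(V'B_0)\ge1/(2\sqrt M)\}$, an event in $\mathcal F_0$. We claim that
\begin{equation}\label{eq:good}
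\Pr(\mathcal E^c)\le Ke^{-cT}.
\end{equation}
The matrix of differences that defines $U$ equals $\Lambda F+E$. Here $\Lambda=(B_0\cdots B_s)$, the $r\times N$ matrix $F$ has columns $(\Delta f_v',\ldots,\Delta f_{v-s}')'$, and $E$ has columns $\Delta e_v$. Since $\Lambda F$ has rank at most $r$, we have $\|(I_n-UU')(\Lambda F+E)\|\le\|E\|$. Hence
\begin{equation}\label{eq:pc}
\|(I_n-UU')B_0\|\le\|(I_n-UU')\Lambda\|\le2\|E\|/\sigma_r(F).
\end{equation}
An $n\times N$ standard Gaussian matrix has norm above $\sqrt n+2\sqrt N$ with probability at most $2e^{-cN}$ \citep[Corollary 7.3.3]{vershynin}. So $\|E\|\le K(\sqrt n+\sqrt N)$ outside an event of probability $4e^{-cN}$.

Given the shocks before date $v-s$, a column of $F$ is an affine function of $(u_v,\ldots,u_{v-s})$. Its matrix is block triangular, with identity diagonal and bounded entries. So the covariance matrix of a column has smallest eigenvalue at least $c$. By Assumption \ref{ass:shock}(a), the covariance matrix of $\operatorname{vec}F$ has norm at most $K$. Each entry of $FF'/N$ is therefore a form $\zeta'S\zeta$ in a standard normal vector, with $\|S\|\le K/N$ and $\|S\|_F^2\le K/N$. The Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin} states that
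\[
\Pr(|\zeta'S\zeta-\tr S|>x)\le2\exp\big\{-c\min(x^2/\|S\|_F^2,\ x/\|S\|)\big\}.
\]
Applied to the $r^2$ entries with a small constant $x$, it gives $\sigma_r(F)^2\ge cN$ outside an event of probability $Ke^{-cN}$. Off these two events, \eqref{eq:pc} is at most $K(\sqrt{n/N}+1)$, which is at most $\frac12\sqrt{n/M}$ for $n,T\ge n_0$. Assumption \ref{ass:load}(b) then gives $\sigma_q(U'B_0)\ge\frac12\sqrt{n/M}$, and \eqref{eq:good} follows.

\step{The error of one candidate.} Put $\bar y_v=\chi_v^m-x_a^m$ and $\bar g_v=V'(\chi_v-x_a)$, which are $\mathcal F_0$-measurable. Let $\bar Y_j$, $\bar g^j$ and $\epsilon_j$ stack $\bar y_v$, $\bar g_v$ and $e_v^m$ over $I_j$. In stacked expressions, $\mu$ and $\nu$ are repeated at each date and $G$ acts date by date. The space \eqref{eq:affine} has direction $\cD(\ker\cC)$ and contains the point $\mu+\cD\cQ(Gg_v-\nu)_{v\in I_j}$. Therefore
\[
d_j(\theta):=\wh Y_j(\theta)-\bar Y_j=\gamma_j(\theta)+Z_j(\theta),
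\qquad
\gamma_j(\theta)=P_\perp\big[\mu+\cD\cQ(G\bar g^j-\nu)-\bar Y_j\big],
\]
where $Z_j(\theta)$ is the vector $Z$ of Lemma \ref{lem:noise} for $I=I_j$ and $R=GV'$. Both $R$ and $\gamma_j(\theta)$ are $\mathcal F_0$-measurable, and the noise in $I_j$ is independent of $\mathcal F_{j-1}$. So for each $\theta$ in the support of $\pi_0$, Lemma \ref{lem:noise} applies conditionally on $\mathcal F_{j-1}$.

\step{Exponential weights.} Define
\[
\ell_j=\|Y_j-\wh Y_j\|^2-\|\epsilon_j\|^2=\|d_j\|^2-2\epsilon_j'd_j .
\]
As $\|\epsilon_j\|^2$ does not depend on $\theta$, we have $d\pi_j=e^{-\lambda\ell_j}d\pi_{j-1}/\int e^{-\lambda\ell_j}d\pi_{j-1}$. By Jensen's inequality,
\[
\frac\lambda2\Big\|\int d_j\,d\pi_j\Big\|^2\le\log\int e^{\lambda\|d_j\|^2/2}d\pi_j
=\log\int e^{2\lambda\epsilon_j'd_j-\lambda\|d_j\|^2/2}d\pi_{j-1}-\log\int e^{-\lambda\ell_j}d\pi_{j-1}.
\]
The measure $\pi_{j-1}$ is $\mathcal F_{j-1}$-measurable. So, by $\log x\le x$ and Lemma \ref{lem:noise}, the first term on the right is bounded by a variable with expectation at most $K$. Summed over $j$, the second terms telescope to $-\log\int\exp(-\lambda\sum_j\ell_j)d\pi_0$.

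Let $\Theta$ be any $\mathcal F_0$-measurable subset of the support of $\pi_0$ with positive mass. Restrict the last integral to $\Theta$ and apply Jensen's inequality again. The telescoped sum is then at most $-\log\pi_0(\Theta)$ plus the $\pi_0$-average of $\lambda\sum_j\ell_j$ over $\Theta$. By Lemma \ref{lem:noise}, $\E[\ell_j(\theta)\mid\mathcal F_0]\le\|\gamma_j(\theta)\|^2+K$. We conclude that
\begin{equation}\label{eq:oracle}
\sum_{v=a+1}^{a+N}\E\|\wh\chi_v^{[a]}-\chi_v^m\|^2
\le K\Big(J+\E\log\frac1{\pi_0(\Theta)}+\sum_{j=1}^J\E\sup_{\theta\in\Theta}\|\gamma_j(\theta)\|^2\Big).
\end{equation}

\step{The choice of $\Theta$.} Put $h_v=f_v-f_a$ and
\[
\beta=B(1)f_a-x_a=\sum_{l=0}^sB_l(f_a-f_{a-l})-e_a .
\]
Then $\chi_v-x_a=B(L)h_v+\beta$. Moreover, $\E\beta_i^2\le K$ for every $i$, and $\E\|h_v\|^2\le K|v-a|$.

On $\mathcal E$, define $\theta^*$ as follows. Let $G^*$ be the Moore--Penrose inverse of $V'B_0$, and put $C^*(z)=G^*V'B(z)$ and $\nu^*=G^*V'\beta$. Let $D^*(z)$ and $\mu^*$ be the first $m$ rows of $B(z)$ and $\beta$. Then $C^*(0)=I_q$, $\|G^*\|\le2\sqrt M$ and $\|C_l^*\|\le2M^{3/2}$, so $\theta^*$ lies in the support of $\pi_0$. Also,
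\begin{equation}\label{eq:exact}
\bar y_v=\mu^*+D^*(L)h_v,\qquad G^*\bar g_v-\nu^*=C^*(L)h_v .
\end{equation}
On $\mathcal E^c$, put $\theta^*=0$. In both cases, let $\Theta$ be the set of points in the support of $\pi_0$ whose entries are all within $\varepsilon=T^{-k-1}$ of those of $\theta^*$.

There are at most $Km$ entries. Each uniform entry contributes a factor of at least $c\varepsilon$ to $\pi_0(\Theta)$. Each normal entry with centre $x$ contributes at least $c\varepsilon e^{-x^2}$. Since $\E\|\mu^*\|^2\le Km$ and $\E\|\nu^*\|^2\le K\E\|\beta\|^2/n\le K$,
\begin{equation}\label{eq:mass}
\E\log(1/\pi_0(\Theta))\le Km\log T .
\end{equation}

Let $h^j$ be the restriction of $h$ to $I_j$ and the $s$ preceding dates. Put $\Xi_j=W+\|h^j\|^2+\|\bar g^j\|^2$. Since $\|\bar g_v\|^2\le\|B(L)h_v+\beta\|^2/n$, we have $\E\,\Xi_j\le KWT$. By \eqref{eq:ident},
\[
\gamma_j(\theta)=P_\perp\big[(\mu+\cD h^j-\bar Y_j)+\cD\cQ(G\bar g^j-\nu-\cC h^j)\big].
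\]
On $\mathcal E$, the two expressions in parentheses are affine in $\theta$, and they vanish at $\theta^*$ by \eqref{eq:exact}. For $\theta\in\Theta$ their squared norms are thus at most $K\varepsilon^2m\Xi_j$ and $K\varepsilon^2\Xi_j$. On $\mathcal E^c$, the same two bounds hold for the stacked vectors $\mu$ and $G\bar g^j-\nu$ in the definition of $\gamma_j$. By \eqref{eq:frob}, in either case,
\[
\sup_{\theta\in\Theta}\|\gamma_j(\theta)\|^2\le K\varepsilon^2mW^{2k}\,\Xi_j+K\|\bar Y_j\|^2\mathbf 1_{\mathcal E^c}.
\]
The entries of $\bar Y_j$ are centred Gaussian with variance at most $KT$. So the Cauchy--Schwarz inequality and \eqref{eq:good} give
\begin{equation}\label{eq:bias}
\sum_{j=1}^J\E\sup_{\theta\in\Theta}\|\gamma_j(\theta)\|^2\le K\varepsilon^2mT^{2k+2}+KmT^2e^{-cT}\le Km .
\end{equation}
By \eqref{eq:mass} and \eqref{eq:bias}, the right side of \eqref{eq:oracle} is at most $K(J+m\log T)$.

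\step{Averaging over origins.} We can write
\[
\wh\chi_v^{[a]}-\chi_v^m=(\wh\chi_v^{[a]}-x_a^m)-y_v+e_v^m .
\]
The first two terms depend on the data only through the increments $\Delta x$, by a rule that shifts with $a$. The process $(\Delta x_v,e_v)$ is strictly stationary. So the law of this error depends on $(a,v)$ only through $v-a$. As $a$ runs over the origins in \eqref{eq:est}, $t-a$ runs over $1,\ldots,N$. By Jensen's inequality,
\[
\E\|\wh\chi_t^m-\chi_t^m\|^2\le\frac1N\sum_{v=1}^N\E\|\wh\chi_v^{[0]}-\chi_v^m\|^2\le K\,\frac{J+m\log T}N .
\]
Since $J/N=1/W\le4/H$ and $N\ge T/8$, part (b) follows. $\Box$

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

The upper bound is Proposition \ref{prop:upper}(b). It remains to prove the three lower bounds. Throughout, $\Gamma^u=I_q$ and $\Gamma^e=I_n$.

\step{The term $1/(mH)$.} For $m\le n/2$, apply Proposition \ref{prop:lower} with independent random walks as factors, started at $f_{-s}=0$, and choose the case with $\ell=H$. For $m>n/2$, apply its part (a) to the first $\lfloor n/2\rfloor$ series. This gives $\mathcal R_{mt}\ge c/n\ge c/(2mH)$.

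\step{The term $1/T$.} Keep the same factors, and assign all $n$ series cyclically to $q$ groups. For $i$ in group $j$, put $\chi_{iv}=f_{jv}+\delta_iT^{-1/2}\Delta f_{1v}$, where the $\delta_i$ are independent random signs. Then $\sigma_q(B_0)\ge\sqrt{n/(2q)}-\sqrt{n/T}$, so Assumption \ref{ass:load} holds for $M\ge M_0$ and large $T$.

Reveal the factors and all signs except $\delta_i$. Deciding $\delta_i$ is then a test between two normal vectors with identity covariance and means at distance $2S$, where $S^2=T^{-1}\sum_{v=1}^Tu_{1v}^2$. Any rule errs with conditional probability at least $\Phi(-S)$, where $\Phi$ is the standard normal distribution function. If $\wh\chi_{it}$ is at least as close to the wrong value of $\chi_{it}$ as to the right one, its squared error is at least $u_{1t}^2/T$. So the Bayes risk for each series is at least $T^{-1}\E[u_{1t}^2\Phi(-S)]$. This is at least $c/T$, because the event $\{|u_{1t}|\ge1/2,\ S\le2\}$ has probability at least $1/4$.

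\step{The term $(\log T)/T$: construction.} Let $m=1$ and $qs\ge2$. Put $w=(\log T)/T$ and
\[
\mathcal W=\{\pi/2+lw^{3/4}:\ l\in\mathbb Z,\ 0\le l\le w^{-1/8}\},\qquad \kappa(z)=\big(1+(1-\sqrt w)z^2\big)^2 .
\]
For $\omega\in\mathcal W$ let $\rho=(1-w)e^{\mathrm i\omega}$. Assign series $2,\ldots,n$ cyclically to $q$ groups.

If $s\ge2$, let $\phi_\omega(z)=\kappa(z)/\{(1-\rho z)(1-\bar\rho z)\}$ and $f_{1v}=\phi_\omega(L)u_{1v}$. Give group 1 the common component $(1-\rho L)(1-\bar\rho L)f_{1v}$.

If $s=1$, so that $q\ge2$, let $\phi_\omega(z)=\kappa(z)/(1-\rho z)$ and $f_{1v}+\mathrm if_{2v}=\phi_\omega(L)(u_{1v}+\mathrm iu_{2v})$. Give groups 1 and 2 the real and imaginary parts of $(1-\rho L)(f_{1v}+\mathrm if_{2v})$.

In both cases, every remaining group $j$ has common component $f_{jv}=u_{jv}$. Finally, $\chi_{1v}=\alpha f_{1v}$, for a constant $\alpha\in(0,1]$ chosen below. As functions of the shocks, series $2,\ldots,n$ do not depend on $\omega$.

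All remainders below are uniform in $\omega$ and $j$ as $T\to\infty$. Since $\rho^{-2}=-1+O(w^{5/8})$, we have $\kappa(1/\rho)=w(1+o(1))$. Also $1-\bar\rho/\rho=2+o(1)$. By partial fractions, the coefficients of $\phi_\omega$ for $j\ge4$ are, in the two cases,
\begin{align*}
\phi_{\omega j}&=2\operatorname{Re}\frac{\kappa(1/\rho)\rho^j}{1-\bar\rho/\rho}=w(1-w)^j\big(\cos j\omega+o(1)\big),\\
\phi_{\omega j}&=\kappa(1/\rho)\rho^j=w(1-w)^j\big(e^{\mathrm ij\omega}+o(1)\big).
\end{align*}
The first four coefficients are bounded and vary by $O(w^{5/8})$ over $\mathcal W$, and $\phi_{\omega0}=1$. So $\sum_j|\phi_{\omega j}|$ is bounded by an absolute constant, and all these models lie in $\mathcal P$ for $M\ge M_0$.

Now let $\omega\ne\omega'$. We have $\sum_j(1-w)^{2j}=(1+o(1))/(2w)$, whereas $\sum_j(1-w)^{2j}\cos jx=O(w^{-3/4})$ for $x\in\{\omega\pm\omega',2\omega,2\omega'\}$. Expanding the squares shows that $\sum_j|\phi_{\omega j}-\phi_{\omega'j}|^2$ equals $w(1/2+o(1))$ in the first case and $w(1+o(1))$ in the second. Write $f_{1v}^\omega$ for the first factor in model $\omega$, with all models built on the same shocks. For large $T$,
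\begin{equation}\label{eq:sep}
w/4\le\E(f_{1v}^\omega-f_{1v}^{\omega'})^2\le2w .
\end{equation}

\step{The term $(\log T)/T$: Fano's argument.} Suppose that an estimator of $\chi_{1t}$ has MSE at most $R_0$ in all these models. They are stationary, so we can apply it to the samples $(x_{1+a},\ldots,x_{T+a})$ for $a=0,\ldots,T-1$. This gives an estimator $\wh X$ of $X_\omega=\alpha(f^\omega_{1,t+a})_{0\le a<T}$, based on $x_1,\ldots,x_{2T}$, with $\E\|\wh X-X_\omega\|^2\le TR_0$.

Let $\omega$ be uniform on $\mathcal W$. Let $\mathbb P$ be the joint law of $\omega$, all common shocks and $x_1,\ldots,x_{2T}$. Let $\mathbb Q$ be the corresponding law when the data come from model $\pi/2$, whatever the value of $\omega$. By \eqref{eq:sep}, the Kullback--Leibler divergence satisfies $\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\alpha^2Tw=2\alpha^2\log T$.

Consider the event $\mathcal A=\{\|\wh X-X_\omega\|^2\le\alpha^2Tw/32\}$. Under $\mathbb Q$, $\omega$ is independent of the shocks and the data. With $\omega'$ an independent copy of $\omega$, Jensen's inequality and the triangle inequality give
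\[
\mathbb Q(\mathcal A)^2\le\Pr\big(\|X_\omega-X_{\omega'}\|^2\le\alpha^2Tw/8\big).
\]
For fixed $\omega\ne\omega'$, the vector $(X_\omega-X_{\omega'})/\alpha$ is $\mathcal N(0,\Sigma)$. Here $\tr\Sigma\ge Tw/4$ by \eqref{eq:sep}, and $\|\Sigma\|\le K$ because $\sum_j|\phi_{\omega j}|\le K$. The squared norm of such a vector is at most $\frac12\tr\Sigma$ with probability at most $\exp\{-\tr\Sigma/(16\|\Sigma\|)\}$ \citep[Lemma 1]{LM}. Also $\Pr(\omega=\omega')\le w^{1/8}$. Hence $\mathbb Q(\mathcal A)\le T^{-c_1}$ for large $T$, where $c_1>0$ does not depend on $\alpha$.

The data processing inequality gives $\mathbb P(\mathcal A)\log(1/\mathbb Q(\mathcal A))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. With $\alpha^2=\min(1,c_1/8)$ we obtain $\mathbb P(\mathcal A)\le1/2$ for large $T$. Therefore $TR_0\ge\alpha^2Tw/64$, that is, $R_0\ge c(\log T)/T$. $\Box$

\section{Proof of Proposition \ref{prop:trend}}\label{app:trend}

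\step{Part (a).} Revealing $\{e_{1v}\}$ reduces the second specification to the first. Argue as in Appendix \ref{app:lower}. The only change is that series 1 now contributes $h_{11}^2+\sum_{v=2}^T(\Delta h_{1v})^2$ to $\Pi(h)$.

Fix a smooth $\varphi$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put $\psi_v=\varphi(v/t)$ and $h_{jv}=\Delta^{s(j-1)}\psi_v$. Then $h_{1t}=1$, and $h_v=0$ for $v\le0$. For $1\le l\le k$ we have $\sum_v(\Delta^l\psi_v)^2\le Kt^{1-2l}$. So the factor dynamics and series 1 contribute at most $K/t$ to $\Pi(h)$. Groups $j<q$ contribute nothing, and group $q$ contributes at most $Knt^{1-2k}$. The claim follows from \eqref{eq:cs}.

\step{Part (b).} Reveal $\{f_v\}$ and $\{e_v\}$, which have the same law in the two models and determine series $2,\ldots,n$. The remaining data are equivalent to
\[
(x_{1v}-e_{1v})/v=z_v+\chi_{1v}/v,\qquad v=1,\ldots,T .
\]
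Conditionally, the first of these variables and their successive differences are independent and normal with variance $\sigma_z^2$. So the divergence between the two models is
\[
\mathrm{KL}=\frac{\delta^2}{2\sigma_z^2}\Big\{\E f_{11}^2+\sum_{v=2}^T\E\Big(\frac{\Delta f_{1v}}v-\frac{f_{1,v-1}}{v(v-1)}\Big)^2\Big\}.
\]
Since $\E(\Delta f_{1v})^2\le K$ and $\E f_{1v}^2\le Kv$, the $v$-th summand is at most $Kv^{-2}$. Thus $\mathrm{KL}\le K\delta^2/\sigma_z^2$ for all $n$ and $T$. Every test between two laws errs with probability at least $\frac14e^{-\mathrm{KL}}$ under one of them \citep[Theorem 2.2]{tsybakov}. Apply this to the test that selects the value of $b_{10}$ nearer to $\wh b_{10}$. Then apply it to the test that selects the value of $\chi_{1t}$ nearer to $\wh\chi_{1t}$; the two candidate values are known and differ by $\delta f_{1t}$. $\Box$

\end{document}
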